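# Transfinite vector closures of finitely generated preorderings and ϵ-Henig proper efficiency in real ordered linear spaces

Claude

*Autonomous unpublished manuscript*

**Abstract** Vector optimization without topology uses the vector closure in place of the topological closure. We study how often the first must be iterated to reach the second when the cone is a finitely generated preordering of real polynomials. First, we give five explicit generators in three variables for which even the union of all finite iterates is not closed. For an explicit family of polynomials with perturbation parameter δ, the number of iterations needed has exact order $\delta^{-1/2}$. Second, we construct a family in ten variables, depending on one real parameter, in which the number of iterations exceeds any prescribed countable ordinal. Finally, for the ordering cone of sums of squares in ten variables, we deduce that no fixed countable iterate characterizes bases or makes ϵ-Benson proper efficiency imply ϵ-Henig proper efficiency. This ordering cone has empty algebraic interior, which is necessary for the statement on bases.

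**Keywords** Vector closure · Sequential closure · Preordering · Base of a cone · ϵ-Henig proper efficiency

**Mathematics Subject Classification** 90C29 · 90C23 · 14P10 · 46A55

## 1 Introduction

The notions of proper efficiency due to Benson [1] and Henig [2] involve closures and interiors. Adán and Novo [3,4] carried weak and proper efficiency over to linear spaces by means of the algebraic interior and the vector closure vcl. Set-valued problems were treated in this way in [5,6]. Zhou, Yang and Peng [7] then introduced ϵ-Henig proper efficiency in linear spaces. They required a base $B$ to satisfy $0\notin B+V$ for some balanced, absorbent and convex set $V$, and asked whether this is equivalent to $0\notin\operatorname{vcl}(B)$. For ordering cones with nonempty algebraic interior, their standing assumption, the answer is yes (Remark 5.1). For other cones, the question is how far the vector closure falls short of the closure that governs separation.

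Nikodym [8] and Klee [9] showed that convex sets can require arbitrarily long countable iterations. Their sets are constructed by transfinite recursion, which leaves open what happens for cones specified by finitely many constraints. A basic class of such cones consists of the finitely generated preorderings used in polynomial optimization and the moment problem [10,11]. There the vector closure is called the sequential closure. Netzer [12] found a finitely generated preordering for which one step is not enough. Cimprič, Marshall and Netzer [13] asked when the iteration terminates and constructed abstract cones needing any finite number of steps. They observed that for quadratic modules and preorderings little was known beyond Netzer's example.

We prove that the iteration can be infinite already in three variables, with five generators of degree at most six, and we obtain matching upper and lower rates (Theorem 3.1). In ten variables no countable ordinal bounds its length (Theorem 4.1). The latter result is optimal in the sense that the length is always countable.

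Section 2 collects definitions and two lemmas. Sections 3 and 4 contain the two constructions. Section 5 applies them to bases, ϵ-Henig proper efficiency and scalarization.

## 2 Preliminaries

Let $Y$ be a real linear space and $K\subseteq Y$. We write $\operatorname{cor}(K)$ for the algebraic interior and $\operatorname{cone}(K):=\mathbb R_+K$. For a convex cone $C$, the set $C^{+i}$ consists of the linear functionals that are positive on $C\setminus\{0\}$. Let $\mathcal V$ be the family of balanced, absorbent and convex subsets of $Y$. Then
$$\operatorname{cl}(K):=\bigcap_{V\in\mathcal V}(K+V)$$
is the closure of $K$ in the finest locally convex topology.

**Definition 2.1** [3] The vector closure $\operatorname{vcl}(K)$ consists of all $y\in Y$ for which there is $q\in Y$ such that $y+\delta q\in K$ for arbitrarily small $\delta>0$.

Put $\operatorname{vcl}^0(K):=K$ and $\operatorname{vcl}^{\alpha+1}(K):=\operatorname{vcl}(\operatorname{vcl}^\alpha(K))$, and take unions at limit ordinals. Each $\operatorname{vcl}^\alpha$ is monotone and commutes with translations, positive dilations and finite unions. Moreover, $\operatorname{vcl}^\alpha(K)\subseteq\operatorname{cl}(K)$.

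*Remark 2.1* Let $Y$ have countable dimension and let $T$ be a convex cone. The following facts are in [13, Sect. 1].

- The cone $\operatorname{vcl}(T)$ is the union of the Euclidean closures of the finite-dimensional sections of $T$.
- The iteration stops exactly when it reaches $\operatorname{cl}(T)$.
- A point $y$ lies in $\operatorname{cl}(T)$ iff $L(y)\ge0$ for every linear $L$ that is nonnegative on $T$.

We call the least $\alpha$ with $\operatorname{vcl}^\alpha(T)=\operatorname{cl}(T)$ the *order* of $T$. It is countable, since an increasing $\omega_1$-sequence of closed subsets of a Euclidean space is eventually constant.

**Definition 2.2** [6,7] Let $C$ be a nontrivial pointed convex cone, $\epsilon\in C$ and $\bar y\in K$.

(i) A convex set $B$ is a base of $C$ iff $\operatorname{cone}(B)=C$ and $0\notin\operatorname{cl}(B)$.

(ii) $\bar y$ is ϵ-Henig properly efficient with respect to a base $B$ iff there is $V\in\mathcal V$ with $0\notin B+V$ and $\operatorname{cone}(K-\bar y+\epsilon)\cap(-\operatorname{cone}(B+V))=\{0\}$.

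(iii) $\bar y$ is ϵ-Benson properly efficient iff $\operatorname{vcl}(\operatorname{cone}(K+C-\bar y+\epsilon))\cap(-C)=\{0\}$.

In a real polynomial ring, $\Sigma$ denotes the cone of sums of squares. The quadratic module generated by $g_1,\dots,g_m$ is $\Sigma+g_1\Sigma+\dots+g_m\Sigma$. The preordering $\mathrm{PO}(g_1,\dots,g_m)$ is the quadratic module generated by all products of the $g_i$. Every element of $\mathrm{PO}(g_1,\dots,g_m,h)$ has the form $\sigma+h\tau$, where $\sigma$ and $\tau$ are nonnegative wherever all the $g_i$ are.

When a preordering $T$ is fixed, $p\preceq q$ means $q-p\in T$. For a polynomial $q$, put
$$k(q):=\max\{1,\deg q\},\qquad \hat q(u):=(1+\|q\|_1)\,u^{k(q)},$$
where $\|q\|_1$ is the sum of the absolute values of its coefficients. If $u\ge1$, then $|q|\le\hat q(u)$ at every point whose coordinates lie in $[-u,u]$.

**Lemma 2.1** [14] *Suppose that the quadratic module $M$ generated by $g_1,\dots,g_m$ contains a polynomial $g$ with $\{g\ge0\}$ compact. Let $S:=\{g_1\ge0,\dots,g_m\ge0\}$. Then $M$ contains every polynomial that is positive on $S$. Every linear functional that is nonnegative on $M$ is integration against a finite positive measure on $S$.*

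The next lemma is a quantitative variant of the theorem of Boas [15] that every sequence is the moment sequence of a signed measure on a half-line.

**Lemma 2.2** *Let $k\ge-1$ be an integer, $b\ge1$ and $\eta>0$. There is a positive measure $m$ on $[b,\infty)$, with finite moments of all orders, such that $\int u^k\,dm\le\eta$ and*
$$\sum_{j>k}|p_j|\,b^j\le\int|p|\,dm\qquad\text{for every polynomial }p=\sum_jp_ju^j.$$

*Proof* For $j>k$ and $R_j\ge b$, the divided difference of $p$ at $R_j,2R_j,\dots,(j+1)R_j$ has the form
$$\int p\,d\nu_j=p_j+\sum_{l>j}c_{jl}p_l .$$
Here $\nu_j$ is a finitely supported signed measure, and $\int u^{j-1}\,d|\nu_j|=O(1/R_j)$ as $R_j\to\infty$.

For $j=k+1,k+2,\dots$, first put $w_j:=b^j+\sum_{k<i<j}w_i|c_{ij}|$. Then choose $R_j$ so that $w_j\int u^{j-1}\,d|\nu_j|\le\eta2^{k-j}$. The measure $m:=\sum_jw_j|\nu_j|$ has finite moments and $\int u^k\,dm\le\eta$. Furthermore,
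$$\int|p|\,dm\ge\sum_{j>k}w_j\Big(|p_j|-\sum_{l>j}|c_{jl}||p_l|\Big)=\sum_{j>k}b^j|p_j|.\qquad\square$$

## 3 Infinite order in three variables

In this section $Y=\mathbb R[x,y,t]$ and $T:=\mathrm{PO}(g_1,g_2,g_3,g_4,h)$, where
$$\begin{aligned}
g_1&=(1-t)^2(1-x^2),& g_2&=(1+t)^2(1-y^2),\\
g_3&=(t^2-1)(1-x^2),& g_4&=(t^2-1)(1-y^2),
\end{aligned}\qquad h=t^2-1+y^2g_1+x^2g_2 .$$
These inequalities describe the column $[-1,1]^2\times\{|t|\ge1\}$ together with the strips $[-1,1]\times\mathbb R\times\{-1\}$ and $\mathbb R\times[-1,1]\times\{1\}$. This set has interior points, so $T$ is pointed. The minimum of $t^2$ on it is $1$.

**Theorem 3.1** *There is an absolute constant $c>0$ such that the following statements hold for $0<\lambda<1$, $0<\delta\le1/4$ and integers $n\ge1$.*

(i) *If $n\ge\dfrac{4}{(1-\lambda)\sqrt\delta}$, then $t^2-\lambda+\delta t^4\in\operatorname{vcl}^n(T)$.*

(ii) *If $t^2-\lambda+\delta t^4\in\operatorname{vcl}^n(T)$, then $n\ge\dfrac{c\lambda}{\sqrt\delta}$.*

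*Proof* (i) Write $f:=t^2-1$. For even integers $0=m_0<m_1<\dots<m_n$, put
$$r:=\frac1n\sum_{j=1}^nx^{m_j}y^{m_{j-1}},\qquad r':=\frac1n\sum_{j=1}^nx^{m_{j-1}}y^{m_j},$$
and let $a:=(r+r')/2$, $e:=(r'-r)/2$ and $p:=a+te$. Then
$$p=r+(t+1)e=r'+(t-1)e.$$
On $[-1,1]^2$, both $r$ and $r'$ lie between $\frac1n\sum_j(xy)^{m_j}$ and $\frac1n\sum_j(xy)^{m_{j-1}}$. The difference of these bounds telescopes. Hence $|e|\le1/(2n)$ and $0\le a\le1$ on the square.

Since $f^2(1-x^2)=(1+t)^2g_1$ and $f^2(1-y^2)=(1-t)^2g_2$, Lemma 2.1 gives
$$f^2u\preceq f^2/n^2\quad\text{whenever }u\in\mathbb R[x,y]\text{ and }u<1/n^2\text{ on }[-1,1]^2.\tag{1}$$
We estimate the terms of
$$0\preceq hp^2=fa^2+2tfae+t^2fe^2+y^2g_1p^2+x^2g_2p^2 .\tag{2}$$
The polynomial $a^2$ is a convex combination of monomials $x^{2k}y^{2l}$, and $1-x^{2k}y^{2l}\in(1-x^2)\Sigma+(1-y^2)\Sigma$. Using $g_3$ and $g_4$, we get $fa^2\preceq f$. For $0<\eta\le1$, (1) yields
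$$\begin{aligned}
2tfae&\preceq\eta t^2+\eta^{-1}f^2a^2e^2\preceq\eta t^2+\frac{f^2}{\eta n^2},\\
t^2fe^2&\preceq\frac{t^4}{2n^2}+\frac{n^2f^2e^4}{2}\preceq\frac{t^4+f^2}{2n^2},\\
y^2g_1p^2&\preceq2y^2g_1r^2+2y^2(1-x^2)e^2f^2\preceq2y^2g_1r^2+\frac{f^2}{n^2}.
\end{aligned}$$
Next, $\frac1n\sum_jx^{2m_j}y^{2m_{j-1}}-r^2\in\Sigma$. Also, $1/m-(1-x^2)x^{2m}$ is nonnegative on $\mathbb R$ for $m\ge1$, so it is a sum of squares. Therefore
$$y^2g_1r^2\preceq\frac1n\sum_{j=1}^n\frac1{m_j}(1-t)^2y^{2m_{j-1}+2}.$$
The last term of (2) is treated symmetrically. Put
$$q_m:=\frac2n\big((1-t)^2y^{2m+2}+(1+t)^2x^{2m+2}\big),\qquad P:=f+\eta t^2+\frac{4}{\eta n^2}(1+t^4).$$
Since $f^2\preceq1+t^4$, the estimates add up to
$$P+\frac{q_{m_0}}{m_1}+\frac{q_{m_1}}{m_2}+\dots+\frac{q_{m_{n-1}}}{m_n}\in T.$$
Letting $m_n,m_{n-1},\dots,m_1$ tend to infinity in this order gives $P\in\operatorname{vcl}^n(T)$.

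Take $\eta=(1-\lambda)/2$. The hypothesis on $n$ gives $4/(\eta n^2)\le\eta\delta$. Thus $t^2-\lambda+\delta t^4-(1-\eta)P$ is a nonnegative combination of $1,t^2,t^4$, and (i) follows.

(ii) Put $F_0:=t^2-\lambda+\delta t^4$ and $H:=\delta^{-1/2}\ge2$, and fix $\eta\in(0,1)$.

*Step 1: choice of the perturbations.* Let $z_0:=0$, $k_0:=-1$ and $E_0:=0$. Let $\mu_0$ be the measure of Lemma 2.2 for $k=2$, $b=2H$ and $\eta$. For $i=1,\dots,n$, we make the following choices in the order given.

Since $F_{i-1}\in\operatorname{vcl}^{n-i+1}(T)$, there is $q_i$ such that $F_i:=F_{i-1}+\delta_iq_i$ lies in $\operatorname{vcl}^{n-i}(T)$ for arbitrarily small $\delta_i>0$. Put $k_i:=\max\{k_{i-1},k(q_i)\}$.

Choose $z_i\in[z_{i-1},1)$ so close to $1$ that every univariate polynomial $Q$ of degree at most $k_i$ has oscillation at most $\eta\max_{[0,1]}|Q|$ on $[z_i,1]$.

Choose a measure $\mu_i$ by Lemma 2.2, with $k=k_{i-1}$ and $b=1$, such that
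$$\int\frac{2+E_{i-1}(u)}{u^2(1-z_i^2)}\,d\mu_i<\eta .$$
This is possible because the integrand is $O(u^{k_{i-1}})$.

Finally, choose an admissible $\delta_i$ so small that $E_i:=E_{i-1}+\delta_i\hat q_i$ satisfies
$$E_i(2H)<\eta,\qquad\int E_i\,d\mu_0<\eta,\qquad\int\frac{2+E_i(u)}{u^2(1-z_l^2)}\,d\mu_l<\eta\quad(1\le l\le i).\tag{3}$$

After $n$ steps, $F_n=\sigma+h\tau$ with $\sigma,\tau\in\mathrm{PO}(g_1,\dots,g_4)$. At $(1,1,0)$ all the $g_i$ vanish and $h=-1$. Hence
$$\tau(1,1,0)\ge-F_n(1,1,0)\ge\lambda-\eta.\tag{4}$$

*Step 2: the column.* Fix $(x,y)\in[0,1]^2$ and write $\tau(x,y,t)=\sum_j\tau_jt^j$. For $|t|\ge2$, all the $g_i$ are nonnegative and $h\ge\frac34t^2$. Thus
$$0\le\tau\le\tfrac43(1+\delta t^2)+E_n(|t|)\le t^2+E_n(|t|).$$
By (3) and the choice of $\mu_0$, we have $\sum_{j>2}|\tau_j|(2H)^j\le2\eta$. Consequently, $|\tau_0+\tau_1t+\tau_2t^2|\le10$ at $t=-H,H,2H$. Interpolation gives $|\tau_j|\le c_0H^{-j}$ for $j=0,1,2$, with an absolute constant $c_0$. For $|t|\le1$ it follows that
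$$|\tau(x,y,t)-\tau(x,y,0)|\le2c_0\sqrt\delta+2\eta,\qquad|\tau(x,y,t)|\le c_1:=2c_0+2.\tag{5}$$

*Step 3: the strips.* For $0\le x<1$ and $y\ge1$, all the $g_i$ are nonnegative at $(x,y,-1)$, so
$$0\le\tau(x,y,-1)\le\frac{2+E_n(y)}{4y^2(1-x^2)}.\tag{6}$$
Let $1\le i\le n$. By (3), (6) and the choice of $\mu_i$, the polynomial $\tau(z_i,\cdot,-1)$ differs on $[0,1]$ by at most $\eta$ from its truncation to degree $k_{i-1}$. For $i=1$ the truncation is zero, so $|\tau(z_1,\cdot,-1)|\le\eta$ on $[0,1]$. For every $i$, the oscillation of $\tau(z_i,\cdot,-1)$ on $[z_{i-1},1]$ is therefore at most $(c_1+3)\eta$.

The last bound also holds for $i=n+1$, with $z_{n+1}:=1$. Indeed, (6) shows that for $j>k_n$ the coefficient of $y^j$ in $\tau(x,y,-1)$ vanishes for $0\le x<1$. Hence it vanishes at $x=1$.

By symmetry, the same bounds hold for $\tau(\cdot,z_i,1)$.

*Step 4: conclusion.* Put $U(x,y):=\tau(x,y,0)$ and $\gamma:=4c_0\sqrt\delta+(c_1+7)\eta$. By (5) and Step 3, $|U(z_1,z_1)|\le\gamma$. Moreover, both $U(z_i,\cdot)$ and $U(\cdot,z_i)$ have oscillation at most $\gamma$ on $[z_{i-1},1]$ for $1\le i\le n+1$. Following the path
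$$(z_1,z_1),\ (z_2,z_1),\ (z_2,z_2),\ \dots,\ (z_{n+1},z_n),\ (z_{n+1},z_{n+1})=(1,1),$$
we obtain $U(1,1)\le(2n+1)\gamma$. Compare this with (4) and let $\eta\to0$. The result is $\lambda\le12c_0n\sqrt\delta$. □

**Corollary 3.1** *For every real $\lambda$,*
$$t^2-\lambda\in\operatorname{vcl}^\omega(T)\iff\lambda\le0,\qquad t^2-\lambda\in\operatorname{vcl}^{\omega+1}(T)\iff\lambda\le1 .$$
*In particular, the order of $T$ is at least $\omega+1$.*

*Proof* If $\lambda\le0$, then $t^2-\lambda\in\Sigma$. If $t^2-\lambda\in\operatorname{vcl}^n(T)$ for some $\lambda>0$, we may assume $\lambda<1$. Adding $\delta t^4$ and letting $\delta\to0$ contradicts Theorem 3.1(ii).

By Theorem 3.1(i), $t^2-1+\delta(1+t^4)\in\operatorname{vcl}^\omega(T)$ for $0<\delta\le1/4$. Hence $t^2-1\in\operatorname{vcl}^{\omega+1}(T)$. Evaluation at $(0,0,1)$ excludes $\lambda>1$. □

*Remark 3.1* Every finite iterate thus certifies only the unconstrained lower bound $0$ for $t^2$, while step $\omega+1$ certifies the true minimum. The idea of using an unbounded part of the set to force degree bounds, which then obstruct a certificate elsewhere, comes from Netzer [12]. Here the two strips impose such bounds alternately, and the column passes the obstruction from one strip to the other.

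## 4 Arbitrarily large countable order

We now let a real parameter encode a countable compact set. Its Cantor–Bendixson rank will bound the order from below.

**Theorem 4.1** *There are a polynomial $F$ in ten variables and preorderings $T_\mu$, $\mu\in[0,1]$, with the following properties.*

(i) *$T_\mu$ is generated by a fixed finite list of polynomials with rational coefficients in the ten variables and the parameter $\mu$.*

(ii) *For every countable ordinal $\alpha$, there is $\mu$ such that $F\in\operatorname{cl}(T_\mu)\setminus\operatorname{vcl}^\alpha(T_\mu)$.*

The construction borrows two devices from analog computation. One is reading instructions from the digits of a real number [16]. The other is performing infinitely many steps along a path of finite length [17].

Let $\pi_0:=0$, and let $\pi_1,\dots,\pi_8$ be the polynomials $(\pm1\pm x\pm x^2)/3$. Given digits $i_0,i_1,\ldots\in\{0,\dots,8\}$, define functions of $x\in[0,1]$ by
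$$d_0:=0,\qquad d_{n+1}:=\tfrac12(d_n+\pi_{i_n}),\qquad r_n:=d_n+2i_n .$$
Put $R(r):=\max\{4,1/r\}$ for $r>0$ and $R(r):=\infty$ for $r\le0$. Set
$$R_n(x):=R(r_n(x)),\qquad c_k(x):=\sum_{n\ge0}2^{-n}R_n(x)^k\quad(k\ge1).$$
Since $|d_n|\le1$, we have $R_n=4$ whenever $i_n\ne0$.

**Lemma 4.1** *Let $Z=\{b_1,b_2,\dots\}\subseteq[0,1]$ be countably infinite and compact. The digits can be chosen so that:*

(i) *every $R_n$ is finite on $Z$;*

(ii) *for every $x\in[0,1]$, there is $k$ with $c_k(x)=\infty$;*

(iii) *$c_k$ is bounded on each compact subset of $Z\setminus\{b_1,\dots,b_k\}$.*

*Proof* Every number in $[-1,1]$ has the form $\sum_{j\ge1}\pm2^{-j}$. Hence, whatever its current value, $N$ suitable nonzero digits bring $d$ uniformly within $2^{1-N}$ of any given quadratic with coefficients in $[-1/3,1/3]$.

Form a list containing every positive integer $j$ infinitely often. Let it also contain every pair of rationals $y\in[0,1]$, $e\in(0,1]$ with $[y-e,y+e]\cap Z=\emptyset$. To the $l$-th entry assign a time $n=n_l\ge2n_{l-1}+2$, where $n_0=0$. Put $i_{n_l}=0$ for $l\ge1$ and take all other digits nonzero. Choose the digits between $n_{l-1}$ and $n$ so that $r_n=d_n$ is within $2^{1-n/2}$ of
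$$\tfrac16(x-b_j)^2+2^{-n/(3j)}\qquad\text{or}\qquad\tfrac16\big((x-y)^2-e^2\big),$$
according to the type of the entry.

Take $n$ large at each stage. For an entry $j$ we then have
$$r_n(x)\ge\tfrac16(x-b_j)^2+\tfrac12\,2^{-n/(3j)},\qquad r_n(b_j)\le2\cdot2^{-n/(3j)}.$$
For an entry $(y,e)$ we have $r_n(x)<0$ when $|x-y|\le e/2$, and $r_n\ge2^{-n/l}$ on $Z$. This gives (i).

If $x\notin Z$, then some $R_n(x)$ is infinite. If $x=b_j$, then infinitely many terms of $c_{3j}(x)$ are at least $2^{-3j}$. This gives (ii).

For (iii), use $R_n^k\le4^k+r_n^{-k}$. On the given compact set, $r_n^{-k}$ is uniformly bounded for entries $j\le k$. It is at most $2^k2^{n/3}$ for entries $j>k$, and at most $2^{kn_l/l}$ for pairs. All these bounds are summable against $2^{-n}$. □

We now define $T_\mu$. The variables are $x$, $v$ and $z=(\xi,\zeta,s,t)$, where $\xi,\zeta\in\mathbb R^3$. Put
$$\Omega:=\{\xi:0\le\xi_2\le\xi_1\le1,\ |\xi_3|\le\xi_1\},\qquad
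\Phi_i(x,\xi):=\Big(\frac{\xi_1}2,\ \frac{17\xi_2-2i\xi_1}2,\ \frac{\xi_3+\pi_i(x)\xi_1}4\Big).$$
For $\xi\in\Omega\setminus\{0\}$, at most one of the nine points $\Phi_i(x,\xi)$ lies in $\Omega$. If there is one, we call it the successor of $\xi$.

Let $\Gamma$ be the set of $(x,\xi,\zeta)\in[0,1]\times\Omega^2$ such that $\zeta=\xi$ or $\zeta=\Phi_i(x,\xi)$ for some $i$. Let $\kappa_1,\dots,\kappa_J$ consist of the affine polynomials defining $[0,1]\times\Omega^2$ together with
$$7-x^2-|\xi|^2-|\zeta|^2\qquad\text{and}\qquad-|\zeta-\xi|^2\prod_{i=0}^8|\zeta-\Phi_i(x,\xi)|^2 .$$
Then $\Gamma=\{\kappa_1\ge0,\dots,\kappa_J\ge0\}$. On $\Gamma$ we have $\zeta_1\in\{\xi_1,\xi_1/2\}$, that is,
$$\xi_1^2-3\xi_1\zeta_1+2\zeta_1^2=0.\tag{7}$$

Write $\bar s:=s-\xi_1$ and $\bar t:=t-\zeta_1$, and put
$$\begin{gathered}
w_1:=s^2+\bar t^2,\qquad w_2:=\bar s^2+t^2,\qquad w:=w_1\bar s^2+w_2\bar t^2,\\
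G_1:=2\zeta_1t+(3\zeta_1-\xi_1)\bar s,\qquad G_2:=\xi_1s+(3\xi_1-2\zeta_1)\bar t,\\
\psi:=\xi_3+17\xi_2-2\zeta_2+4\zeta_1-2\xi_1 .
\end{gathered}$$
Let $\xi^0:=(1,\mu,0)$ and $o:=(\xi^0,\xi^0,1,0)$. The preordering $T_\mu$ is generated by
$$\begin{gathered}
x(1-x),\quad w_1(3-|\xi|^2),\quad w_2(3-|\zeta|^2),\quad-w_1G_1^2,\quad-w_2G_2^2,\\
w\kappa_1,\dots,w\kappa_J,\quad w(\psi\bar s^2-\xi_1),\quad-v^2|z|^2|z-o|^2
\end{gathered}\tag{8}$$
and by $h:=w_1+w_2+v^4-8v^2$. Finally,
$$F:=2w_1+2w_2+s(v^4-8v^2).$$

*Proof of Theorem 4.1* Statement (i) is clear. For (ii), choose a countably infinite compact set $Z\subseteq[0,1]$ whose Cantor–Bendixson derivative $Z^{(\alpha)}$ is nonempty. Take the digits of Lemma 4.1 and put
$$\mu_n:=\sum_{j\ge0}2i_{n+j}17^{-j-1},\qquad\mu:=\mu_0,\qquad\xi^n=\xi^n(x):=2^{-n}(1,\mu_n,d_n(x)).$$
Then $\xi^{n+1}$ is the successor of $\xi^n$, and $\psi(\xi^n,\xi^{n+1})=2^{-n}r_n(x)$. Also, $\psi(\xi,\xi)\ge\xi_1$ on $\Omega$.

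*Step 1.* We show that there are numbers $N(q)>0$, depending only on $q$, such that for every finite sum with $\delta_i>0$,
$$F+\sum_i\delta_iq_i\in T_\mu\quad\Longrightarrow\quad\sum_i\delta_iN(q_i)\,c_{k(q_i)}(x)\ge1\quad\text{for all }x\in Z.\tag{9}$$

Write $F+\sum_i\delta_iq_i=\sigma+h\tau$, with $\sigma,\tau$ in the preordering generated by (8). Put $E:=\sum_i\delta_i\hat q_i$ and fix $x\in Z$. We regard $\tau$ as a function of $(z,v)$.

All polynomials (8) are nonnegative on the two lines $z=o$ and $z=0$. At $(o,2)$ we have $F=-12$ and $h=-14$. At $(0,4)$ we have $F=0$ and $h=128$. Hence
$$\tau(o,2)\ge\tfrac67-E(4),\qquad\tau(0,4)\le E(4).\tag{10}$$

With $v=0$, join $o$ to $0$ by the infinite polygon whose $n$-th stage has the consecutive vertices
$$\begin{gathered}
(\xi^n,\xi^n,2^{-n},0),\quad(\xi^n,\xi^{n+1},2^{-n},0),\quad(\xi^n,\xi^{n+1},0,2^{-n-1}),\\
(\xi^{n+1},\xi^{n+1},0,2^{-n-1}),\quad(\xi^{n+1},\xi^{n+1},2^{-n-1},0).
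\end{gathered}$$
For an edge $[P,P']$ of this stage, put $z(u):=P+2^nu(P'-P)$, and let $u\ge R_n(x)$.

- On the first line, $w_2=w=G_1=0$ and $|\bar t|\ge1$.
- On the third line, $w_1=w=G_2=0$ and $|\bar s|\ge1$.
- On the second and fourth lines, $(x,\xi,\zeta)\in\Gamma$. There $G_1=G_2=0$, since both are affine in $(s,t)$ and vanish at the ends of the edge by (7). We have $\bar s=-u$ on the second line and $\bar s\ge1$ on the fourth, so $\psi\bar s^2\ge\xi_1$ on both.

In each case the polynomials (8) are nonnegative, $h\ge1$ and $F=2h$. The coordinates of $z(u)$ lie in $[-3u,3u]$. Thus
$$0\le\tau(z(u),0)\le2+E(3u)\qquad(u\ge R_n(x)).$$

Fix the measure $m$ of Lemma 2.2 for $k=0$, $b=1$ and $\eta=1/100$. Applying it to $u\mapsto\tau(z(R_nu),0)$ gives
$$|\tau(P',0)-\tau(P,0)|\le\frac{2^{-n}}4\int\big(2+E(3R_nu)\big)\,dm .$$
On the lines $z=o$ and $z=0$ we also have $h\ge1$ and $F\le2h$ for $v\ge4$. In the same way, each of $|\tau(o,2)-\tau(o,0)|$ and $|\tau(0,4)-\tau(0,0)|$ is at most $\int(2+E(4u))\,dm$.

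Sum these estimates, using the continuity of $\tau$ at $0$, and compare with (10). This yields
$$\frac12\le2E(4)+2\int E(4u)\,dm+\sum_{n\ge0}2^{-n}\int E(3R_nu)\,dm .$$
Since $c_k\ge4^k$ and $m$ has finite moments, (9) follows.

*Step 2.* We prove the following claim by induction on $\beta$. If $H\subseteq Z$ is compact, $H^{(\beta)}\ne\emptyset$ and
$$\sup_{x\in H}\sum_i\delta_iN(q_i)\,c_{k(q_i)}(x)<1,$$
then $F+\sum_i\delta_iq_i\notin\operatorname{vcl}^\beta(T_\mu)$.

The case $\beta=0$ is (9), and the limit case is immediate. Suppose that $H^{(\beta+1)}\ne\emptyset$, and let $q$ be any polynomial. The set $H^{(\beta)}$ is infinite, so it has a point outside $\{b_1,\dots,b_{k(q)}\}$. Let $H'$ be a compact neighbourhood of that point in $H$ which avoids this finite set. Then $(H')^{(\beta)}\ne\emptyset$, and $c_{k(q)}$ is bounded on $H'$. By the induction hypothesis,
$$F+\sum_i\delta_iq_i+\delta q\notin\operatorname{vcl}^\beta(T_\mu)\quad\text{for all small }\delta>0.$$
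This proves the claim. Taking $H=Z$ and the empty sum gives $F\notin\operatorname{vcl}^\alpha(T_\mu)$.

*Step 3.* Let $L$ be linear and nonnegative on $T_\mu$. By Remark 2.1, it remains to prove $L(F)\ge0$.

Lemma 2.1 provides positive measures $\rho_1,\rho_2$ on $[0,1]\times\{|\xi|^2\le3\}$ and $\nu_0,\nu_1,\dots$ on $\Gamma$ such that
$$L(w_1q(x,\xi))=\int q\,d\rho_1,\qquad L(w_2q(x,\zeta))=\int q\,d\rho_2,\qquad L(w\bar s^{2k}q(x,\xi,\zeta))=\int q\,d\nu_k .$$
Likewise, $L(v^2\,\cdot)$ and $L(v^4\,\cdot)$ are represented on $\mathbb R[x,z]$ by measures on $[0,1]\times\{0,o\}$. Thus $L((v^4-8v^2)\,\cdot)$ is represented by a signed measure. Let $\gamma$ be its part over $o$, viewed as a signed measure on $[0,1]$. With $\rho:=\rho_1+\rho_2$,
$$L(F)=2\int d\rho+\int d\gamma.\tag{11}$$

The generator $w(\psi\bar s^2-\xi_1)$ gives $\int q^2\psi\,d\nu_{k+1}\ge\int q^2\xi_1\,d\nu_k$ for all polynomials $q$. Hence $\xi_1\nu_k\le\psi\nu_{k+1}$ as measures. On $\Gamma_+:=\Gamma\cap\{\xi_1>0\}$, put $r:=\psi/\xi_1$. Iteration gives $\nu_0\le\max\{r,0\}^k\nu_k$ on $\Gamma_+$. Therefore
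$$I_k:=\int_{\Gamma_+}R(r)^{2k}\,d\nu_0<\infty\qquad(k\ge1).$$

For $A\in\mathbb R[x,\xi]$, suppress the argument $x$ and put
$$\begin{gathered}
a(\xi):=\xi_1^2A(\xi),\qquad p:=s\xi_1A(\xi)+t\zeta_1A(\zeta),\\
D_1:=\xi_1A(\xi)-\tfrac12(3\zeta_1-\xi_1)A(\zeta),\qquad D_2:=\zeta_1A(\zeta)-(3\xi_1-2\zeta_1)A(\xi).
\end{gathered}$$
Direct expansion gives
$$p=a(\xi)+\bar sD_1+\tfrac12G_1A(\zeta)=a(\zeta)+\bar tD_2+G_2A(\xi).$$
Using the generators $-w_1G_1^2$ and $-w_2G_2^2$, we obtain
$$w_1p^2\preceq2w_1a(\xi)^2+4wD_1^2,\qquad w_2p^2\preceq2w_2a(\zeta)^2+4wD_2^2 .$$
Moreover, $p=0$ at $z=0$ and $p=a(\xi^0)$ at $z=o$. Hence $L(hp^2)\ge0$ implies
$$0\le2\int a^2\,d\rho+4\int(D_1^2+D_2^2)\,d\nu_0+\int a(\xi^0)^2\,d\gamma.\tag{12}$$

The right side is continuous in $A$ for the $L^2$-norm of one finite, compactly supported measure. This measure is the sum of $\rho$, $|\gamma|\otimes\delta_{\xi^0}$ and the $(x,\xi)$- and $(x,\zeta)$-marginals of $\nu_0$. So (12) holds for every bounded Borel function $A$. By (7),
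$$\xi_1D_1=a(\xi)-a(\zeta)=-\zeta_1D_2\quad\text{on }\Gamma,\tag{13}$$
and $D_1=D_2=0$ on $\Gamma\setminus\Gamma_+$.

Fix integers $k,l\ge1$ and $\theta>0$. Put
$$\Lambda:=\Big\{x:\theta\sum_{j<l}2^{-j}R_j(x)^k\ge1\Big\},\qquad
a_n(x):=\mathbf 1_\Lambda(x)\max\Big\{0,\ 1-\theta\sum_{j<n}2^{-j}R_j(x)^k\Big\}.$$
For $\xi\in\Omega\setminus\{0\}$, consider the sequence consisting of $\xi$ and its iterated successors. If it first meets $\{\xi^0,\xi^1(x),\dots\}$ at $\xi^n(x)$, put $a(x,\xi):=a_n(x)$. Put $a(x,\xi):=0$ in all other cases.

This function is Borel, takes values in $[0,1]$ and vanishes for $\xi_1\le2^{-l}$. So it equals $\xi_1^2A$ with $A$ bounded and Borel. On $\Gamma$, we have $a(\xi)=a(\zeta)$ unless $(\xi,\zeta)=(\xi^n,\xi^{n+1})$ for some $n$. In that case the difference is at most $\theta2^{-n}R_n^k$. By (13), $D_1^2+D_2^2\le5\theta^2R(r)^{2k}$ on $\Gamma_+$. Since $a(x,\xi^0)=\mathbf 1_\Lambda(x)$, (11) and (12) give
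$$L(F)\ge-20\theta^2I_k-|\gamma|([0,1]\setminus\Lambda).$$
Letting $l\to\infty$ and then $\theta\to0$, we get $L(F)\ge-|\gamma|(\{c_k<\infty\})$. By Lemma 4.1(ii), these sets decrease to the empty set as $k\to\infty$. Hence $L(F)\ge0$. □

*Remark 4.1* For the termination question of [13], Theorem 4.1 shows that no countable bound exists for finitely generated preorderings. This remains so when the number of variables and the number and degrees of the generators are fixed. By Remark 2.1, an uncountable order cannot occur.

## 5 Bases and ϵ-Henig proper efficiency

In this section $Y=\mathbb R[x_1,\dots,x_d]$ is ordered by $C:=\Sigma$. This cone is pointed and has the base $B_1:=\{q\in C:\varphi_0(q)=1\}$, where $\varphi_0(q):=\int_{[0,1]^d}q$.

**Lemma 5.1** *Let $T$ be a preordering. If $f\in\operatorname{vcl}^\alpha(T-\mathbb R_+f)$, then $f\in\operatorname{vcl}^\alpha(T)$.*

*Proof* We show by induction on $\beta$ that, for every $\sigma\in\Sigma$,
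$$f+\sigma\in\operatorname{vcl}^\beta(T-\mathbb R_+f)\quad\Longrightarrow\quad f+\sigma\in\operatorname{vcl}^\beta(T).$$
If $(1+\lambda)f+\sigma\in T$ with $\lambda\ge0$, adding $\lambda\sigma$ gives $f+\sigma\in T$. The limit step is immediate. At a successor step, the direction $q$ in Definition 2.1 can be replaced by $(q+1)^2/4$, since the difference is a square. The induction hypothesis then applies. □

**Theorem 5.1** *Suppose that $d=3$ and $\alpha=\omega$, or that $d=10$ and $\alpha$ is any countable ordinal. There are a finitely generated preordering $T$ and a polynomial $f$ such that, with $M:=\{q\in C:f-1+q\in T\}$, the following statements hold.*

(i) *The convex set $B:=\operatorname{conv}(M\cup B_1)$ satisfies $\operatorname{cone}(B)=C$ and $0\notin\operatorname{vcl}^\alpha(B)$, but it is not a base of $C$.*

(ii) *For every $\epsilon\in C$, the convex set $K:=[0,1]\cdot(M-1-\epsilon)$ satisfies*
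$$\operatorname{vcl}^\alpha(\operatorname{cone}(K+C+\epsilon))\cap(-C)=\{0\}.$$
*However, $0\in K$ is not ϵ-Henig properly efficient with respect to any base, and no $\varphi\in C^{+i}$ satisfies $\varphi(y)+\varphi(\epsilon)\ge0$ for all $y\in K$.*

*Proof* We choose $T$ and $f$ so that
$$f\notin\operatorname{vcl}^\alpha(T),\qquad f-1\in\operatorname{cl}(T).\tag{14}$$
For $d=3$, take $f=2t^2-1$ in Corollary 3.1. For $d=10$, apply Theorem 4.1 to $\alpha+1$. Then $F+\delta\notin\operatorname{vcl}^\alpha(T_\mu)$ for some $\delta>0$, and we take $f=1+F/\delta$.

Let $V\in\mathcal V$. The set $W:=(V\cap C)-C$ is convex and absorbent, because $C-C=Y$. Thus $W\cap(-W)\in\mathcal V$, and (14) shows that $f-1+W$ meets $T$. It follows that
$$M\cap V\ne\emptyset\qquad\text{for every }V\in\mathcal V.\tag{15}$$

(i) Clearly $\operatorname{cone}(B)=C$, and $0\in\operatorname{cl}(B)$ by (15). Write $b\in B$ as $(1-\theta)q+\theta b_1$ with $q\in M$, $b_1\in B_1$ and $\theta\in[0,1]$. If $\theta\ge1/2$, then $\varphi_0(b)\ge1/2$. Otherwise $2b\in q+C\subseteq T-f$. Hence
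$$B\subseteq\{\varphi_0\ge1/2\}\cup\tfrac12(T-f),$$
and (14) gives $0\notin\operatorname{vcl}^\alpha(B)$.

(ii) Let $c\in C\setminus\{0\}$. Choose $u\in\mathbb R^d$ and $\lambda_0$ with $0<\lambda_0<c(u)$. Every element of $\operatorname{cone}(K+C+\epsilon)$ lies in $\lambda(M-1)+C$ for some $\lambda\ge0$. Distinguishing $\lambda\le\lambda_0$ from $\lambda>\lambda_0$, we get
$$\operatorname{cone}(K+C+\epsilon)\subseteq\{y:y(u)\ge-\lambda_0\}\cup(T-\mathbb R_+f-\lambda_0f).$$
The first set on the right is closed and does not contain $-c$. If $-c$ belonged to the $\alpha$-th vector closure of the second, then $\lambda_0f-c\in\operatorname{vcl}^\alpha(T-\mathbb R_+f)$. Adding $c$ and applying Lemma 5.1 would contradict (14). This proves the displayed equality.

Let $B'$ be any base and let $V\in\mathcal V$ satisfy $0\notin B'+V$. Write $1=\lambda b$ with $\lambda>0$ and $b\in B'$. By (15), there is $q\in M\cap\lambda V$. Then $q-1$ is a nonzero element of $(K+\epsilon)\cap(-\lambda(B'+V))$. So $0$ is not ϵ-Henig properly efficient with respect to $B'$.

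Finally, if $\varphi\ge0$ on $K+\epsilon$, then $\varphi(q)\ge\varphi(1)$ for all $q\in M$. By (15), $\varphi(1)\le0$, so $\varphi\notin C^{+i}$. □

*Remark 5.1* Theorem 5.1(i) has no analogue for ordering cones with an algebraic interior point $e$; compare [13, Proposition 1.3]. Indeed, let $B$ be convex with $\operatorname{cone}(B)=C$ and $0\in\operatorname{cl}(B)$. For every $\delta>0$, the set $B$ meets $\delta e-C$. So $\delta e=b+\lambda b'$ with $b,b'\in B$ and $\lambda\ge0$. Then $\delta e/(1+\lambda)\in B$, whence $0\in\operatorname{vcl}(B)$. The two conditions compared in [7] are therefore equivalent under the standing assumption of that paper.

*Remark 5.2* For $\alpha=1$, the equality in Theorem 5.1(ii) is the ϵ-Benson proper efficiency of [6]. Strengthening that notion by any fixed countable number of vector closures thus yields neither ϵ-Henig proper efficiency nor scalarization by strictly positive functionals. This failure occurs for convex problems described by finitely many sum-of-squares constraints.

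## 6 Conclusions

Finite generation does not keep the vector closure of a preordering near its closure. Three variables and five generators already force a transfinite iteration, and ten variables allow arbitrarily large countable order. Consequently, for ordering cones with empty algebraic interior, the separation condition in the definition of a base cannot in general be replaced by a fixed countable iterate of the vector closure.

We have proved lower bounds for the orders of these preorderings and have not determined the orders exactly. In one variable a finitely generated preordering is archimedean or stable, so its order is at most one [13, Theorems 2.7 and 3.1]. It remains open whether infinite order occurs in two variables, and how many variables are needed for the orders to be unbounded among the countable ordinals.
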